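# WHERE TRAINING-TIME TESTING ENDS: AN INNER EDGE OF STABILITY THAT ERASES SHARED FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training-time testing (T³) takes a temporary step on one half of each batch and evaluates the gradient of the other half at the adapted weights. In a one-neuron model stopped early, it provably favors shared signal over memorization. We ask where it ends if training continues. We study squared loss on arbitrary data, for any $C^2$ network that is homogeneous of degree at least two, with added parameters private to each example. For a small radius $\eta$ and a normalization floor $\epsilon\gtrsim\eta^2$, we prove that T³ converges, and that from almost every initialization the curvature shared between examples ends at most $2\epsilon/\eta$, up to an error that vanishes with the outer learning rate. For nonnegative kernels and small radius, the limit is the smaller of this bound and the value reached by gradient flow. When $\epsilon\ll\eta$, the bound erases the shared network, even if it starts next to a perfect predictor. A time-averaged version covers all smaller floors and random batches. In the one-neuron model, the known ranking reverses along the same runs: ordinary training ends with at least $n/(n+1)$ of the signal, self-testing with one half, and cross-example testing with none.

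## 1 INTRODUCTION

When data are scarce and compute is plentiful, a model sees the same examples many times, and the long-run behavior of its update rule matters. Anonymous (2026) proposed T³ for this setting and obtained lower validation loss on two data-constrained benchmarks. They also proved that, for a cubic neuron, testing a step on another example yields more signal and less memorization than ordinary training.

Their theorem stops each run while the residual is still much larger than the radius. Their experiments show something else happening late in training: the radius times the top curvature, divided by the norm that normalizes the temporary step, settles near 2. Their analysis does not cover this stage. We ask:

Q1: *Where does T³ end when it is run indefinitely on a fixed dataset?*

The T³ update is not a gradient in general, and it need not decrease the training loss. We find a potential that it does decrease, which measures the distance to pure memorization (Proposition 1). This gives convergence from arbitrary initializations and an edge of stability with the constant 2 (Theorem 1). The temporary step sets this edge, so it persists as the outer learning rate tends to zero.

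The edge constrains only the curvature that different examples share, because a step is never tested on the examples that produced it. Curvature private to one example is free. This raises a second question:

Q2: *Does the early preference for shared features survive?*

It does not. With a small floor, T³ makes the gradients of the outputs on different examples nearly orthogonal and moves the fit into the private parameters (Corollary 1 and Theorem 2). In the cubic neuron, the rule with the lowest risk at the early checkpoint ends with the highest (Theorem 3).

## 2 Training-time testing with private memory

### 2.1 The update

There are $n$ examples with outputs $f_i(\theta)$, residuals $r_i=y_i-f_i$, and losses $\ell_i=r_i^2/2$. Write $L_A$ for the mean loss on a set $A$ and $L$ for the mean over all examples. Let $A,Q$ be disjoint sets of size $m\le n/2$, and let $P$ project onto the plastic coordinates. The update is

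$$u_A=\frac{P\nabla L_A(\theta)}{\max\{\|P\nabla L_A(\theta)\|,\epsilon\}},\qquad \phi_A=\theta-\eta u_A,\qquad G_{A,Q}(\theta)=\tfrac12\big[\nabla L_A(\theta)+\nabla L_Q(\phi_A)\big],\tag{1}$$

followed by $\theta_{t+1}=\theta_t-\alpha G_{A_t,Q_t}(\theta_t)$. We allow $\epsilon=0$, with $0/0=0$. For $\epsilon>0$, the ratio $s=\eta/\epsilon$ is the largest learning rate the temporary step can have.

A *balanced cycle* is a repeated finite list of pairs $(A,Q)$ in which all ordered pairs $i\ne j$ occur equally often as $i\in A$, $j\in Q$. The schedule analyzed by Anonymous (2026) is a balanced cycle with $m=1$.

### 2.2 Model and potential

The parameters are $\theta=(a,b_1,\dots,b_n)$, with shared weights $a\in\mathbb R^p$ and private weights $b_i$ in open sets $\Omega_i$. The outputs are

$$f_i(\theta)=S_i(a)+N_i(b_i).\tag{2}$$

Outside Section 5 and Appendix D we make two assumptions.

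**Shared network.** Each $S_i$ is $C^2$ and positively homogeneous of a common degree $q\ge2$. Width, depth, inputs and labels are otherwise arbitrary.

**Private memory.** Each $N_i$ is $C^2$ with nonvanishing gradient. There is a $C^2$ function $W_i:\Omega_i\to[0,\infty)$ with compact sublevel sets such that $\langle\nabla W_i,\nabla N_i\rangle=N_i-y_i$.

Any scalar polynomial with $N_i'>0$ qualifies, with $W_i=\int(N_i-y_i)/N_i'$. This includes the per-example auxiliary variables of Hu et al. (2020).

The assumptions also cover the *patch network*, the architecture of Cao et al. (2022) with orthogonal noise. Example $i$ has a label $y_i=\pm1$ and patches $y_i\mu_0$ and $\mu_i$. The vectors $\mu_1,\dots,\mu_n$ are orthonormal, and the signal $\mu_0$ is orthogonal to them and has any length. For fixed signs $\varsigma_k$ and $q>2$,

$$f_i=\sum_k\varsigma_k\big[(y_iw_k^\top\mu_0)_+^q+(w_k^\top\mu_i)_+^q\big].$$

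Put $a_k=w_k^\top\mu_0/\|\mu_0\|$ and $b_{ik}=w_k^\top\mu_i$. If some filter $k$ with $\varsigma_k=y_i$ starts with $b_{ik}>0$, take $\Omega_i=\{b_{ik}>0\}$ and $W_i=\|b_i\|^2/(2q)+b_{ik}^{2-q}/(q(q-2))$.

Define

$$V(\theta)=\frac{\|a\|^2}{2q}+\sum_iW_i(b_i),\qquad \mathcal K_v=\{V\le v\}.$$

The sets $\mathcal K_v$ are compact and exhaust the parameter domain. A minimizer of $V$ has $a=0$ and $N_i=y_i$, so it is a pure memorizer.

**Proposition 1** (Descent toward memorization). *For every $v$ there is $C$ such that, for all $\theta\in\mathcal K_v$, $0<\eta\le1$, $\epsilon\ge0$ and disjoint $A,Q$,*

$$\langle\nabla V(\theta),G_{A,Q}(\theta)\rangle\ge L_A(\theta)-\tfrac12L_Q(\theta)+\tfrac14L_Q(\phi_A)-C\|\phi_A-\theta\|^4.\tag{3}$$

The proof applies Euler's identity at the temporary weights (Appendix A). Averaged over batches, the first two terms sum to $L/2$. Thus error before or after the temporary step moves the model toward memorization.

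Gradient flow on $L$ also decreases $V$, but it stops once the data are fit. It converges exponentially to an interpolating point $\theta_{\rm GF}$ with $\|\theta_{\rm GF}-\theta_0\|\le C\|r(\theta_0)\|$ (Appendix A).

## 3 The Run Ends at an Inner Edge of Stability

Define the *cross-example kernel* and its top eigenvalue by

$$X_{ij}(\theta)=\frac{\langle P\nabla f_i,P\nabla f_j\rangle}{n-1}\quad(i\ne j),\qquad X_{ii}=0,\qquad\lambda(\theta)=\lambda_{\max}(X(\theta)).$$

Because the diagonal vanishes, $|X_{ij}|\le\lambda$. At zero loss, the top Hessian eigenvalue on the plastic weights exceeds $\frac{n-1}{n}\lambda$ by an amount between $0$ and $\max_i\|P\nabla f_i\|^2/n$.

**Theorem 1** (Convergence and limiting curvature). *Fix $v$ and a balanced cycle. There is $c_0>0$, and for every $s>0$ there are $\alpha_s,C_s>0$, such that the following holds when $0<\eta\le\min\{1,c_0/s\}$, $\epsilon=\eta/s$ and $0<\alpha\le\alpha_s$.*

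1. *From every $\theta_0\in\mathcal K_v$, the iterates converge to a point $\theta_\infty\in\mathcal K_v$ with zero training loss.*
2. *For Lebesgue-almost every $\theta_0\in\mathcal K_v$,*
$$\frac{\eta\,\lambda(\theta_\infty)}{\epsilon}\le2+C_s\alpha.\tag{4}$$
3. *Suppose that $X$ has nonnegative entries on $\mathcal K_v$, and let $\delta>0$. If $\eta$ and $\alpha$ are small enough in terms of $s$ and $\delta$, then for almost every $\theta_0\in\mathcal K_v$,*
$$\Big|\lambda(\theta_\infty)-\min\Big\{\lambda(\theta_{\rm GF}),\frac{2\epsilon}{\eta}\Big\}\Big|\le\delta.\tag{5}$$

Appendix B gives the proof, which needs no spectral gap and no initialization near a minimizer. The patch network satisfies the sign condition: examples with equal labels have equal shared gradients, and those with opposite labels have shared gradients with disjoint supports.

**Why the constant is 2.** Near an interpolating point, consider residuals along the top eigenvector of $X$. On average, the temporary step multiplies the query residuals by $1-s\lambda$. Averaging with the support gradient gives the factor $1-s\lambda/2$. Above the threshold this factor is negative, so the point repels at every small outer rate. The residual then cannot vanish, and by (3) the potential keeps falling until the shared curvature reaches the threshold.

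## 4 What Survives Long Training

In this section all weights are plastic, so $P=I$.

### 4.1 The Shared Network Is Erased

**Corollary 1** (Erasure). *In Theorem 1, let $C_s\alpha\le1$ and $\zeta\in(0,1)$. For almost every $\theta_0\in\mathcal K_v$, the limiting shared weights satisfy*

$$\frac1n\#\{i:|S_i(a_\infty)|\ge\zeta\}\le\frac pn+\frac{3pv}{\zeta^2}\,\frac\epsilon\eta.\tag{6}$$

*In the patch network of any width, if each label occurs at least twice, then $S_i(a_\infty)^2\le3nv\,\epsilon/\eta$ for every $i$.*

To read (6) as a risk bound, let $S_i=S(\cdot\,;x_i)$ for iid examples with labels $\pm1$. Suppose the sets $\{x:|S(a;x)|\ge\zeta\}$ have VC dimension $d_{\rm VC}$, which is finite for piecewise polynomial networks. By the VC inequality, with probability $1-\rho$ their empirical and true probabilities differ uniformly by at most $\Delta_n=C\sqrt{(d_{\rm VC}+\log(2/\rho))/n}$, for a universal $C$. Hence

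$$\tfrac12\mathbb E\big(y-S(a_\infty;x)\big)^2\ge\frac{(1-\zeta)^2}{2}\Big(1-\frac pn-\Delta_n-\frac{3pv}{\zeta^2}\frac\epsilon\eta\Big).$$

For a large sample and then a small ratio $\epsilon/\eta$, this approaches $1/2$, the risk of predicting zero.

The conclusion includes almost every initialization near a point where the shared network predicts perfectly and the memory outputs zero. Gradient flow stays near such a point, while T³ leaves it and memorizes the labels.

### 4.2 The Effect Persists with Small Floors and Random Batches

Theorem 1 requires $\epsilon\ge\eta^2/c_0$, whereas the implementation of T³ uses $\epsilon=10^{-12}$. The next result covers every floor up to $\eta$.

Let $K_{ij}=\langle\nabla f_i,\nabla f_j\rangle$ be the tangent kernel. For $m=1$, put $\omega(\theta)=\max_{i\ne j}|K_{ij}|$. For $m\ge2$, we allow $m+1$ exceptional examples:

$$\omega(\theta)=\min_{|I|=m+1}\ \max_{i\notin I,\ j\ne i}|K_{ij}|.$$

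**Theorem 2** (The kernel becomes diagonal). *Draw the pairs $(A_t,Q_t)$ independently and uniformly. Draw $\theta_0$ independently from a bounded density supported in $\mathcal K_v$. For $\rho\in(0,1)$ there are $c,C>0$, independent of $\eta,\epsilon,\alpha,T$, with the following property. Let $0<\eta\le1$ and $1\le T\le c/(\alpha\eta^4)$, and suppose that either*

- *(a) $\epsilon=0$ and $0<\alpha\le c$, outside a countable set of rates depending on $\eta$; or*
- *(b) $0<\epsilon\le\eta$ and $0<\alpha\le c(\epsilon/\eta)^2$.*

*Then, with probability at least $1-\rho$, we have $V(\theta_t)\le C$ for $t\le T$ and*

$$\frac1T\sum_{t<T}L(\theta_t)\le\frac{C}{\alpha T},\qquad\frac1T\sum_{t<T}\omega(\theta_t)^2\le C\Big(\frac1{\alpha\eta^2T}+\frac\epsilon\eta\Big).\tag{7}$$

Appendix C gives the proof. For $\epsilon\ll\eta\ll1$, the kernel is nearly diagonal at most steps once $T\gg1/(\alpha\eta^2)$. At any step, the fraction of examples with $|S_i|\ge\zeta$ is at most $(p+m+1)/n+C\omega/\zeta^2$ (Appendix A).

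## 5 How the Ranking of the Three Rules Reverses

**Signal and nuisance.** We now use the model of Anonymous (2026, Section 5). Let $u_0,\dots,u_M$ be an orthonormal basis and $h(z)=z+z^3$. An example has a uniform label $y=\pm1$ and two patches, $yu_0$ and $\pm u_J$, where the sign and the index $J\in\{1,\dots,M\}$ are independent and uniform. The predictor sums $h(w^\top x)$ over the patches. With signal output $\kappa=h(w^\top u_0)$, its population risk is

$$R(w)=\tfrac12\Big[(1-\kappa)^2+\frac1M\sum_{j=1}^Mh(w^\top u_j)^2\Big].$$

**Training rules.** Each rule $D$ cycles through the ordered pairs $i\ne j$ with a constant rate $\alpha_D$ and $P=I$. *Split* is (1) with $A=\{i\}$ and $Q=\{j\}$. *Self* uses $A=Q=\{i\}$. *Ordinary* is split without the temporary step.

**Theorem 3** (Reversal). *For $n\ge2$ there are $\eta_0,c,C>0$, depending only on $n$, with the following property. Suppose the $n$ training examples have distinct nuisance indices. Let $0<\eta\le\eta_0$, $0\le\epsilon\le\eta/3$, $0<\alpha_D\le\eta^3$ and $\|w_0\|\le\eta^3$. Then at every step $k$,*

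$$|\kappa(w_{D,k})-\kappa_D|+\Big|R(w_{D,k})-\tfrac12\Big(1+\frac nM\Big)(1-\kappa_D)^2\Big|\le C\big(\eta+e^{-c\eta^2\alpha_Dk}\big),$$

*where*

$$\kappa_{\rm split}=0,\qquad\kappa_{\rm self}=\tfrac12,\qquad\frac n{n+1}\le\kappa_{\rm ordinary}<1.$$

*The training loss of each rule is eventually $O(\eta^2)$.*

Since $h$ is not homogeneous, Appendix D gives a separate proof. Up to the factor $1+n/M$ and an error $O(\eta)$, the late risks are $1/2$ for split, $1/8$ for self, and at most $1/(2(n+1)^2)$ for ordinary training.

**Both rankings occur on the same runs.** Theorem 1 of Anonymous (2026) gives $R_{\rm split}<R_{\rm self}<R_{\rm ordinary}$ when the residual first reaches a target $r_*\ge32\eta$, with guaranteed gaps of order $r_*^5\eta/n^2$. Their floor is inactive until that time (their Appendix C.3.4), so lowering it changes none of those iterates. For small radii, rates and initializations, both theorems therefore apply. The late ranking is the opposite one, and its gaps do not shrink with $\eta$.

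## 6 Related work

**Meta-learning and gradient agreement.** Expansions in the inner step show that Reptile rewards agreement between batch gradients (Nichol et al., 2018). Nexus develops this view for normalized steps, assuming gradient norms bounded below (Chen et al., 2026). Convergence guarantees for first-order MAML restrict the inner rate by the smoothness constant (Fallah et al., 2020). We study the complementary regime, where gradients are comparable to the radius and the inner step overshoots. The factor $1-s\lambda/2$ already appears in Lemma 2 of Anonymous (2026), for a raw step on a fixed quadratic below the threshold.

**Edge of stability.** Cohen et al. (2021) observed that gradient descent holds the sharpness near two over its learning rate. Damian et al. (2023) explain this by self-stabilization, Litman (2026) connects it to period-two orbits, and Berthier (2026) formally derives the averaged dynamics. Arora et al. (2022) and Wen et al. (2023a) prove sharpness-reducing limits near a manifold of minimizers for normalized gradient descent and sharpness-aware minimization (SAM). Theorem 1 concerns a different threshold, which survives at vanishing outer rate and omits the diagonal of the kernel. It also describes the limit of the iterates on an infinite horizon.

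**Flatness and memorization.** Flat solutions that memorize are known to exist (Wen et al., 2023b; Liang et al., 2025), and sharpness-aware methods can fail on constructed convex problems (Schliserman et al., 2025). In patch models, SAM can instead prevent memorization (Chen et al., 2023). Prakash & Martin (2026) observe late collapse of generalization empirically. Our results show that T³ reaches a memorizing solution on every dataset in the class (2), from almost every initialization.

**Techniques.** Tracking weight norms through Euler's identity is standard for homogeneous networks (Lyu & Li, 2020). Our exclusion of unstable limits follows Lee et al. (2019). The volume argument in Appendix C is a discrete form of Liouville's formula.

## 7 Conclusion

A step tested on other examples responds only to what those examples share. Early in training this can strengthen the shared signal. Near interpolation the step overshoots, and the shared curvature falls to at most $2\epsilon/\eta$. When private memory is available and the floor is small, the model meets this bound by memorizing.

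## OVERVIEW OF THE APPENDICES

Appendix A proves Proposition 1 and Corollary 1. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E states the limits of the results.

We write $J$ for the Jacobian of $(f_1,\dots,f_n)$, so that $K=JJ^\top$. Since $K\succeq\operatorname{diag}(\|\nabla N_i\|^2)$, on each sublevel set of $V$ we have $K\succeq\gamma I$ for some $\gamma>0$. The set $\mathcal K_{v+1}$ contains a uniform neighborhood of $\mathcal K_v$, which justifies Taylor expansions along short steps. Constants $c,C$ may change from line to line and may depend on the model and data.

## A THE POTENTIAL AND THE SHARED OUTPUTS

**Proof of Proposition 1.** Euler's identity gives $\langle a,\nabla S_i(a)\rangle=qS_i(a)$. Hence

$$\langle\nabla V,\nabla f_i\rangle=S_i+N_i-y_i=-r_i,\qquad\langle\nabla V,\nabla\ell_i\rangle=r_i^2.\tag{8}$$

Fix $j\in Q$. The output $f_j$ depends only on $(a,b_j)$, and the temporary step does not move $b_j$ because $j\notin A$. Let $x$ be the displacement of $a$, and write $r_j'=r_j(\phi_A)$. Taylor's theorem gives

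$$\langle x,\nabla S_j(a+x)\rangle=r_j-r_j'+e_j,\qquad|e_j|\le C\|x\|^2.$$

Euler's identity at $a+x$ then yields

$$\langle\nabla V(\theta),\nabla f_j(\phi_A)\rangle=-r_j'-\tfrac1q(r_j-r_j'+e_j).$$

Multiply by $-r_j'$. Using $q\ge2$ and $\frac12|st|\le\frac12s^2+\frac18t^2$ for real $s,t$, we get

$$\langle\nabla V(\theta),\nabla\ell_j(\phi_A)\rangle=\big(1-\tfrac1q\big)r_j'^2+\tfrac1qr_j'(r_j+e_j)\ge\tfrac14r_j'^2-\tfrac12r_j^2-\tfrac12e_j^2.$$

Average this over $Q$, average (8) over $A$, and take half the sum. □

**Gradient flow.** By (8), $\dot V=-2L$, so the flow stays in $\mathcal K_v$. Since $\dot r=-Kr/n$, we have $\|r(t)\|\le e^{-\gamma t/n}\|r(0)\|$. Integrating $\|\dot\theta\|\le C\|r\|$ gives the claims in Section 2.2, uniformly over $\mathcal K_v$.

**Proof of Corollary 1.** On $\mathcal K_v$ we have $\|a\|^2\le2qv$, so Euler's identity gives

$$S_i^2\le v\|\nabla S_i\|^2.\tag{9}$$

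Let $F=\{i:|S_i|\ge\zeta\}$, and assume it is nonempty. The Gram matrix of the unit vectors $\nabla S_i/\|\nabla S_i\|$, $i\in F$, has trace $|F|$ and rank at most $p$. It therefore has a unit eigenvector $z$ with eigenvalue at least $|F|/p$.

Put $x_i=z_i/\|\nabla S_i\|$ on $F$ and $x_i=0$ elsewhere. For $i\ne j$ we have $(n-1)X_{ij}=\langle\nabla S_i,\nabla S_j\rangle$. Thus

$$\frac{|F|}p-1\le(n-1)x^\top Xx\le n\lambda\|x\|^2\le\frac{nv\lambda}{\zeta^2}.$$

By (4), $\lambda(\theta_\infty)\le3\epsilon/\eta$, which proves (6).

In the patch network, choose $j\ne i$ with $y_j=y_i$. Then $\|\nabla S_i\|^2=(n-1)X_{ij}\le n\lambda$, and (9) finishes the proof. □

For the statement after Theorem 2, apply the same count outside the exceptional set. The corresponding principal submatrix of $X$ has norm at most $\omega$.

## B PROOF OF THEOREM 1

Let the cycle have $B$ steps, put $\tau=B\alpha$, and let $\Psi$ be the map that performs one cycle. Constants in $O(\cdot)$ may depend on $s$, but not on $\eta$, $\alpha$ or $\theta_0$.

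### B.1 Convergence

On $\mathcal K_{v+1}$,

$$\|\phi_A-\theta\|\le\min\{\eta,\ s\|\nabla L_A(\theta)\|\}.\tag{10}$$

Consequently $G_{A,Q}=O(\|r\|)$. The last term of (3) has magnitude at most $C_1\eta^2s^2L(\theta)$, where $C_1$ does not depend on $s$. Choose $c_0$ so that $C_1c_0^2\le1/8$.

Start a cycle at $\theta\in\mathcal K_v$. For small $\alpha$, all of its iterates are within $O(\alpha\|r(\theta)\|)$ of $\theta$. Each batch loss therefore changes by $O(\alpha L(\theta))$ during the cycle. Apply (3) and Taylor's theorem at each step and sum. By balance, both $L_A(\theta)$ and $L_Q(\theta)$ average to $L(\theta)$, so

$$V(\Psi\theta)\le V(\theta)-\tau\big(\tfrac12-\tfrac18-O(\alpha)\big)L(\theta)\le V(\theta)-\tfrac\tau4L(\theta).$$

Thus $\Psi$ maps $\mathcal K_v$ into itself, and $\sum_t\|r(\theta_t)\|^2<\infty$.

Define $\pi(\theta)=\theta+J^\top K^{-1}r$. For one step $x=-\alpha G_{A,Q}(\theta)$,

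$$\pi(\theta+x)-\pi(\theta)=(I-J^\top K^{-1}J)x+O(\alpha\|r\|^2).$$

By (10), $\nabla\ell_j(\phi_A)=-r_j(\phi_A)\nabla f_j(\theta)+O(\|r\|^2)$. Hence $G_{A,Q}$ is within $O(\|r\|^2)$ of the range of $J^\top$, which $I-J^\top K^{-1}J$ annihilates. The increments of $\pi(\theta_t)$ are therefore $O(\alpha\|r(\theta_t)\|^2)$ and are summable. Since $r(\theta_t)\to0$, the iterates converge. This proves part 1.

### B.2 Points above the edge are almost never reached

Let $\theta_*\in\mathcal K_v$ have zero loss. Every step fixes $\theta_*$. Near $\theta_*$ the floor is active, so every step is $C^1$. With $H_A=m^{-1}\sum_{i\in A}\nabla f_i\nabla f_i^\top$,

$$DG_{A,Q}(\theta_*)=\tfrac12\big[H_A+H_Q-sH_QPH_A\big].$$

By balance, the cycle average of these matrices is the symmetric matrix

$$\mathcal A=\tfrac1nJ^\top\big(I-\tfrac s2X\big)J.$$

Thus $D\Psi(\theta_*)=I-\tau(\mathcal A+E)$ with $\|E\|=O(\alpha)$.

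Suppose $s\lambda(\theta_*)=2+\beta$ with $\beta>0$. Let $z$ be a unit top eigenvector of $X$, and put $x=J^\top K^{-1}z$. Then $\|x\|^2\le1/\gamma$ and $x^\top\mathcal Ax=-\beta/(2n)$. Hence $\lambda_{\min}(\mathcal A)\le-\beta\gamma/(2n)$.

For $0\le u\le1$, every eigenvalue of $\mathcal A+uE$ is within $\|E\|$ of the spectrum of $\mathcal A$, because $\mathcal A$ is symmetric. Eigenvalues vary continuously with $u$. So $\mathcal A+E$ has an eigenvalue within $2\dim(\theta)\|E\|$ of $\lambda_{\min}(\mathcal A)$. If $\beta>C_s\alpha$, this eigenvalue has negative real part, and $D\Psi(\theta_*)$ has an eigenvalue of modulus greater than one.

We use the following consequence of the center-stable manifold theorem (Shub, 1987, Theorem III.7). If a fixed point of a $C^1$ local diffeomorphism has an eigenvalue of modulus greater than one, then it has a neighborhood such that the points whose forward orbits stay there lie in a $C^1$ disc of positive codimension.

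Cover the interpolating points with $s\lambda>2+C_s\alpha$ by countably many such neighborhoods. An orbit converging to one of these points eventually lies in one of the discs, whose union is a null set.

The map $g\mapsto g/\max\{\|g\|,\epsilon\}$ is $1/\epsilon$-Lipschitz, so each $G_{A,Q}$ has Lipschitz constant at most $C(1+s)$. For small $\alpha$, the map $\Psi$ is therefore bi-Lipschitz near $\mathcal K_v$, and preimages of null sets are null. This proves part 2.

### B.3 The run does not fall below the edge

Write $\phi_A-\theta=\frac{s_A}m\sum_{i\in A}r_iP\nabla f_i$, where $0<s_A\le s$. Let $\psi_j$ be the average of $\langle\nabla f_j,\phi_A-\theta\rangle$ over the steps of the cycle with $j\in Q$, all evaluated at $\theta$. Then $\psi=O(\eta)$. By balance,

$$\psi_j=\sum_is_{ji}X_{ji}r_i,\qquad0<s_{ji}\le s.$$

Since $X$ is entrywise nonnegative,

$$\langle r,\psi\rangle\le s\sum_{i,j}X_{ji}|r_i||r_j|\le s\lambda\|r\|^2.\tag{11}$$

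Expanding one cycle and using (10) gives

$$\begin{aligned}\Psi\theta&=\theta+\tfrac\tau nJ^\top(r-\psi/2)+O\big(\tau(\alpha+\eta)\|r\|\big),\\ r(\Psi\theta)&=r-\tfrac\tau nK(r-\psi/2)+O\big(\tau(\alpha+\eta)\|r\|\big).\end{aligned}\tag{12}$$

Write $\theta^k=\Psi^k\theta_0$, $\lambda_k=\lambda(\theta^k)$ and $\lambda_{\rm GF}=\lambda(\theta_{\rm GF})$. Choose $\beta>0$ small compared with $\min\{\delta,\delta^2\}$, and then choose $\eta$ and $\alpha$ small in terms of $\beta$.

**Entering the small-residual region.** By (12) and Grönwall's inequality, $\theta^k$ tracks gradient flow within $O(\eta+\alpha)$ on any fixed time interval. The function $\lambda$ is Lipschitz on $\mathcal K_v$. Hence there is $k_0$, uniform in $\theta_0$, with

$$\|r(\theta^{k_0})\|\le\beta,\qquad|\lambda_{k_0}-\lambda_{\rm GF}|\le\delta.$$

Equation (12) also gives $\|r(\Psi\theta)\|\le(1-c\tau)\|r\|+C\tau\eta$. So $\|r(\theta^k)\|\le\beta$ for all $k\ge k_0$. We may also assume that a single cycle changes $\lambda$ by at most $\delta$.

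**Motion below the edge.** Call $k\ge k_0$ *low* if $\lambda_k\le2/s-\delta$. Put $\mathcal E=r^\top K^{-1}r$. In one cycle, $K^{-1}$ changes by $O(\tau\beta)$. At a low index, (11) and (12) therefore give

$$\mathcal E(\theta^{k+1})\le\mathcal E(\theta^k)-\frac{2\tau}n\Big(\frac{s\delta}2-O(\alpha+\eta+\beta)\Big)\|r(\theta^k)\|^2\le(1-c\delta\tau)\,\mathcal E(\theta^k).$$

Each cycle moves the parameter by $O(\tau\|r\|)$. Any run of consecutive cycles that start at low indices thus moves it by $O(\beta/\delta)$ in total, and changes $\lambda$ by at most $\delta$.

**Lower bound.** Suppose $\lambda(\theta_\infty)<2/s-\delta$, and let $k_1\ge k_0$ be the first index from which all indices are low. If $k_1=k_0$, then $\lambda(\theta_\infty)\ge\lambda_{\rm GF}-2\delta$. Otherwise $\lambda_{k_1-1}>2/s-\delta$, so $\lambda(\theta_\infty)\ge2/s-3\delta$. In all cases, $\lambda(\theta_\infty)\ge\min\{\lambda_{\rm GF},2/s\}-3\delta$.

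**Upper bound.** If $\lambda_{\rm GF}\le2/s-3\delta$, then $\lambda_{k_0}\le2/s-2\delta$. By induction every later index is low, and $\lambda(\theta_\infty)\le\lambda_{\rm GF}+2\delta$. Otherwise, part 2 gives $\lambda(\theta_\infty)\le2/s+\delta\le\min\{\lambda_{\rm GF},2/s\}+4\delta$ for almost every $\theta_0$.

Replacing $\delta$ by $\delta/4$ proves part 3. □

## C PROOF OF THEOREM 2

Put $v'=3(v+1)/\rho$, and let $\sigma$ be the first time that $V(\theta_t)>v'$. Estimates are made on $\mathcal K_{v'+1}$, with constants independent of $\eta,\epsilon,\alpha,T$. Define

$$\mathcal D(\theta)=L(\theta)+\mathbb E_{A,Q}L_Q(\phi_A),\qquad e(\theta)=\frac{\sqrt{\mathcal D(\theta)}}\eta+\eta.$$

### C.1 The temporary step loses its effect on other examples

We have $\|G_{A,Q}\|^2\le C(L_A(\theta)+L_Q(\phi_A))$. For $t<\sigma$ and $\alpha\le c$, Proposition 1 therefore gives

$$\mathbb E[V(\theta_{t+1})\mid\theta_t]\le V(\theta_t)-\tfrac\alpha8\mathcal D(\theta_t)+C\alpha\eta^4.$$

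Since $T\le c/(\alpha\eta^4)$, the nonnegative variable

$$V(\theta_{T\wedge\sigma})+\frac\alpha8\sum_{t<T\wedge\sigma}\mathcal D(\theta_t)$$

has mean at most $v+1$. By Markov's inequality, it is at most $v'$ with probability at least $1-\rho/3$. On that event,

$$\sigma>T,\qquad\sum_{t<T}\mathcal D(\theta_t)\le\frac C\alpha,\qquad\sum_{t<T}e(\theta_t)^2\le\frac C{\alpha\eta^2}.\tag{13}$$

This proves the bounds on $V$ and $L$.

Every pair $(A,Q)$ has a fixed positive probability. So for $j\notin A$, both $r_j(\theta)$ and $r_j(\phi_A)$ are $O(\sqrt{\mathcal D})$. Their difference is $r_j(\phi_A)-r_j(\theta)=\eta\langle\nabla f_j,u_A\rangle+O(\eta^2)$. Hence

$$|\langle\nabla f_j(\theta),u_A\rangle|\le Ce(\theta)\qquad(j\notin A).\tag{14}$$

### C.2 Residuals are almost surely nonzero

The set $Z=\bigcup_i\{r_i=0\}$ is null because $\nabla f_i\ne0$. It suffices to show that each step pulls null sets back to null sets.

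In case (b), $s\ge1$ and $G_{A,Q}$ is $Cs$-Lipschitz. Since $\alpha s\le c$, each step is bi-Lipschitz.

In case (a), the vectors $\nabla f_i$ are linearly independent, so $\nabla L_A\ne0$ off $Z$ and $G_{A,Q}$ is $C^1$ there. For a fixed $\theta$, the polynomial $\det(I-\alpha DG_{A,Q}(\theta))$ has at most $\dim(\theta)$ roots $\alpha$. The critical sets for different rates therefore have bounded overlap, and only countably many of them have positive measure. At every other rate, each step is a local diffeomorphism outside a null set, as required.

### C.3 Overlap cannot stay hidden under the floor

Define

$$\xi_{A,Q}(\theta)=\mathbf 1\{\|\nabla L_A\|\le\epsilon\}\max_{i\in A,\,j\in Q}K_{ij}^2,\qquad\bar\xi=\mathbb E_{A,Q}\,\xi_{A,Q}.$$

We claim that, on the event (13) and outside a further event of probability $2\rho/3$,

$$\sum_{t<T}\bar\xi(\theta_t)\le C\Big(\frac1{\alpha\eta^2}+\frac{T\epsilon}\eta\Big).\tag{15}$$

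In case (a), the left side vanishes by Section C.2. Consider case (b).

**A step under the floor expands volume.** Put $s_A=\eta/\max\{\|\nabla L_A\|,\epsilon\}\le s$ and $\chi=\mathbf 1\{\|\nabla L_A\|>\epsilon\}$. Almost everywhere,

$$-\operatorname{tr}DG_{A,Q}=O(1)+\frac{s_A}2\operatorname{tr}\big[\nabla^2L_Q(\phi_A)(I-\chi u_Au_A^\top)\nabla^2L_A(\theta)\big].$$

This includes almost every point of the level set $\|\nabla L_A\|=\epsilon$, since the derivative of a Lipschitz function vanishes almost everywhere on a level set.

Each Hessian is an average of outer products of output gradients, plus a residual term of size $O(\sqrt{\mathcal D})=O(e^2)$. With $\tilde K_{ij}=\langle\nabla f_i(\theta),\nabla f_j(\phi_A)\rangle=K_{ij}+O(\eta)$, the last trace equals

$$\frac1{m^2}\sum_{i\in A,\,j\in Q}\tilde K_{ij}\big(\tilde K_{ij}-\chi\langle\nabla f_j(\phi_A),u_A\rangle\langle u_A,\nabla f_i(\theta)\rangle\big)+O(e^2).$$

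By (14), each summand is at least $K_{ij}^2/2-Ce^2$. Under the floor, $s_A=s$. Also $\|DG_{A,Q}\|\le Cs$ and $\alpha s^2\le c$. Therefore

$$\log\det(I-\alpha DG_{A,Q})\ge-\alpha\operatorname{tr}DG_{A,Q}-C\alpha^2s^2\ge\alpha\big(cs\,\xi_{A,Q}-Cse^2-C\big).\tag{16}$$

**Total volume is bounded.** Fix the sequence of batches. On $\{\sigma>T\}$, the map $\theta_0\mapsto\theta_T$ is bi-Lipschitz and takes values in $\mathcal K_{v'}$. By the change-of-variables formula, the integral of its Jacobian determinant over this set is at most $\operatorname{vol}(\mathcal K_{v'})$.

The initial density is bounded. By Markov's inequality, the probability that $\sigma>T$ and the determinant exceeds a suitable constant is at most $\rho/3$. Outside that event, summing (16) and using (13) gives, for $\xi_t=\xi_{A_t,Q_t}(\theta_t)$,

$$\sum_{t<T}\xi_t\le C\Big(\frac1{\alpha s}+\frac1{\alpha\eta^2}+\frac Ts\Big).$$

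**From sampled batches to all batches.** Before $\sigma$ we have $0\le\xi_t\le C_2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process

$$\exp\Big(C_2^{-1}\sum_{t<k\wedge\sigma}\big(\tfrac12\bar\xi(\theta_t)-\xi_t\big)\Big)$$

is a supermartingale in $k$. Outside another event of probability $\rho/3$, we obtain $\sum_{t<T}\bar\xi(\theta_t)\le2\sum_{t<T}\xi_t+C$. As $1/s\le1\le\eta^{-2}$, this proves (15).

### C.4 From batch sums to kernel entries

Fix $\theta\notin Z$. For every $m$-set $A$ and every $j\notin A$,

$$\Big|\sum_{i\in A}K_{ji}r_i\Big|\le C\Big(e+\sqrt{\bar\xi}\Big)\max_{i\in A}|r_i|.\tag{17}$$

Above the floor this follows from (14), because $u_A$ is the unit vector along $-\sum_{i\in A}r_i\nabla f_i$. Under the floor it follows from $K_{ji}^2\le C\bar\xi$. For $m=1$, dividing by $|r_i|$ bounds $|K_{ji}|$ directly.

For $m\ge2$, let $I$ index the $m+1$ smallest values of $|r_i|$. Given $i\notin I$ and $j\ne i$, choose a set $F\subseteq(I\cup\{i\})\setminus\{j\}$ of size $m+1$ that contains $i$. Put $\Sigma_k=\sum_{l\in F\setminus\{k\}}K_{jl}r_l$. Then

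$$K_{ji}r_i=\frac1m\sum_{k\in F}\Sigma_k-\Sigma_i.$$

Every residual in $F$ has magnitude at most $|r_i|$, so (17) gives $|K_{ji}|\le C(e+\sqrt{\bar\xi})$.

In both cases $\omega^2\le C(e^2+\bar\xi)$. Summing with (13) and (15) proves (7). □

## D PROOF OF THEOREM 3

### D.1 Reduction to two coordinates

We use the coordinates of Anonymous (2026, Appendix C.3). Let $a=w^\top u_0$, and let $b_i$ be the weight on the nuisance direction of example $i$, oriented toward its label. The loss of that example is $r_i^2/2$, where $r_i=1-f_i$ and $f_i=h(a)+h(b_i)$. All other coordinates are constant and contribute $O(\eta^6)$ to the risk.

We work until the first exit from the box $|a|,|b_i|\le2$. We also replace the temporary step by $\eta\nabla f_i/\|\nabla f_i\|$. This is the true step whenever $r_i\|\nabla f_i\|>\epsilon$. Below we show that this inequality always holds for split and self, and that the box is never left.

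The modified updates are smooth in $(w,\eta)$. Interpolate the iterates linearly between the ends of cycles, using time $t=k\alpha_D$. The interpolation follows the cycle-averaged field with an error $O(\alpha_D)=O(\eta^3)$ in its velocity, and every iterate is within $O(\eta^3)$ of it.

Let $U(x)=\int_0^xdz/h'(z)$. By permutation symmetry of the averaged field,

$$\frac d{dt}\big[U(b_i)-U(b_j)\big]=-\frac{h(b_i)-h(b_j)}n+O\big(\eta|b_i-b_j|+\eta^3\big).$$

On the box, $1\le h'\le13$. For small $\eta$ this equation is therefore a contraction with forcing $O(\eta^3)$, and $|b_i-b_j|=O(\eta^3)$ throughout.

Put $b=b_1$, $h_a=h'(a)$, $h_b=h'(b)$, $\nu=(h_a^2+h_b^2)^{1/2}$ and $r=1-h(a)-h(b)$. Let $\beta=0$ for split and $\beta=1$ for self. The tested example sees the temporary coordinates

$$a'=a+\eta h_a/\nu,\qquad b'=b+\beta\eta h_b/\nu.$$

For ordinary training, set $a'=a$ and $b'=b$. With $r'=1-h(a')-h(b')$, all three rules satisfy

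$$\dot a=\tfrac12\big[rh_a+r'h'(a')\big]+O(\eta^3),\qquad n\dot b=\tfrac12\big[rh_b+r'h'(b')\big]+O(\eta^3).\tag{18}$$

Let $\Delta=r-r'$. For split and self, Taylor expansion gives

$$\Delta=\frac{\eta(h_a^2+\beta h_b^2)}\nu+O(\eta^2),\qquad\frac{h'(a')}{h_a}-\frac{h'(b')}{h_b}=\frac{6\eta(a-\beta b)}\nu+O(\eta^2).\tag{19}$$

### D.2 The tested residual changes sign

Put $z=(r+r')/2=r-\Delta/2$. Since $\nabla\Delta=O(\eta)$, equation (18) gives

$$\dot z=-\big(h_a^2+h_b^2/n+O(\eta)\big)z+O(\eta^2),\qquad z(0)=1+O(\eta).$$

Consequently,

$$-C\eta^2\le z\le2e^{-t/2}+C\eta^2,\qquad-C\eta^2\le r\le e^{-t/2}+C\eta.\tag{20}$$

For split and self, $r\nu\ge\nu\Delta/2-C\eta^2\ge\eta/2-C\eta^2$. The same bound holds for every example at every iterate, up to $O(\eta^3)$. It exceeds $\eta/3\ge\epsilon$, so the modified and true updates coincide.

After the initial transient, $r'=-r+O(\eta^2)$. The temporary step now overshoots on the tested example.

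### D.3 Drift along the interpolating curve

Define $\Gamma=U(a)-nU(b)$, so that $\Gamma(0)=O(\eta^3)$. Let $(a_*,b_*)$ be the point with $h(a_*)+h(b_*)=1$ that satisfies $a_*=0$ for split, $a_*=b_*$ for self, and $\Gamma=0$ for ordinary training. Write $\Gamma_*$ for the value of $\Gamma$ there.

The mean value theorem applied to $r$ gives $b-b_*=-c_1(a-a_*)+O(|r|)$. Applied to $\Gamma$, it then gives

$$\Gamma-\Gamma_*=c_2(a-a_*)+O(|r|).\tag{21}$$

For split and self we also have $a-\beta b=(1+\beta c_1)(a-a_*)+O(|r|)$. The coefficients $c_1,c_2$, and $c_3$ below, depend on the state and lie between two positive constants.

**Split and self.** Using $r'=z-\Delta/2$ in (18)–(20),

$$\dot\Gamma=\frac{r'}2\Big(\frac{h'(a')}{h_a}-\frac{h'(b')}{h_b}\Big)+O(\eta^3)=-\frac{3\eta^2(h_a^2+\beta h_b^2)}{2\nu^2}(a-\beta b)+O(\eta e^{-t/2}+\eta^3).$$

By (20) and (21), this equals $-\eta^2c_3(\Gamma-\Gamma_*)+O(\eta e^{-t/2}+\eta^3)$. Integration yields

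$$\Gamma(t)=\Gamma_*\Big(1-e^{-\eta^2\int_0^tc_3}\Big)+O(\eta).\tag{22}$$

**Ordinary training.** Each step leaves $U(a)-\sum_iU(b_i)$ unchanged to first order, so it changes this quantity by $O(\alpha_D^2\sum_ir_i^2)$. The tangent kernel is at least the identity, so each cycle contracts the residual vector by a factor $1-c\alpha_D$. The total change is $O(\alpha_D)$. Thus $\Gamma=O(\eta^3)$, and (22) holds with $\Gamma_*=0$.

**The box is never left.** Let $b^\circ=h^{-1}(1)$. For all three rules $|\Gamma_*|\le nU(b^\circ)$, so (22) gives $|\Gamma|\le nU(b^\circ)+O(\eta)$. By (20), $|h(a)+h(b)|\le1+O(\eta)$.

Suppose $\max\{|a|,|b|\}\ge1$. Since $h(1)=2$, the two coordinates would have opposite signs and magnitudes at least $b^\circ-O(\eta)$. Then $|\Gamma|\ge(n+1)U(b^\circ)-O(\eta)$, a contradiction for small $\eta$.

### D.4 The limiting risks

Equations (20)–(22) give

$$|a-a_*|+\max_i|b_i-b_*|\le C\big(\eta+e^{-c\eta^2t}\big).$$

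Set $\kappa_D=h(a_*)$, so that $h(b_*)=1-\kappa_D$. Substitution into $R$ gives the stated risk, and (20) gives the training loss.

Split has $\kappa_D=0$ and self has $\kappa_D=1/2$. For ordinary training, $U(a_*)=nU(b_*)$ forces $a_*,b_*>0$. Concavity of $U$ on $[0,\infty)$ gives $a_*\ge nb_*$, and convexity of $h$ there gives $h(a_*)\ge nh(b_*)$. Hence $n/(n+1)\le\kappa_{\rm ordinary}<1$. □

## E INTERPRETATION AND SCOPE

**Relation to the measured ratio.** In the language-model experiments of Anonymous (2026), the support gradient does not vanish, and its norm sets the inner learning rate. In Theorem 1 the floor plays that role. The theorem gives the same constant 2 and the same inverse dependence of curvature on the radius. It is an analogue of their measurement and does not derive it for Transformers.

**Limits of the model.** We assume squared loss, exactly private memory, and plain gradient steps without weight decay. Their experiments use cross-entropy and heavy regularization and stay far from interpolation, so our results do not contradict the reported gains. Our constants depend on the sample and are not optimized. Below the floor $\eta^2/c_0$, our result for general networks is a time average over a finite horizon. Control of all late iterates in that range is proved only for the cubic neuron.
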